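# How Many Dictionaries Fit? An Enumerative Approach to Pinned Subspace-Incidence Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In Fitted Dictionary Learning, the support of every data point is prescribed by a hypergraph. When the hypergraph is minimally rigid, generic data admit finitely many dictionaries. We ask how many there are, and when they can be written down in radicals.

For sparsity $2$, in every dimension $d$, we give an exact combinatorial formula for the number of complex dictionaries. It takes a closed form for well-connected regular graphs. For example, an internally $6$-edge-connected $4$-regular graph on $n$ vertices has $(n^2+n+6)/2$ fewer dictionaries in the projective plane than it has Eulerian orientations.

For sparsity $d-1$, again in every dimension, we determine the Galois group of the dictionaries for every minimally rigid hypergraph. Counting the dictionaries is #P-hard, but at this sparsity uniqueness and solvability by radicals can be decided in randomized polynomial time.

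## 1 Introduction

A dictionary of sparsity $s$ for a data set in dimension $d$ is a list of vectors such that each data point is a combination of $s$ of them. Sitharam, Tarifi and Wang [1] fix the supports in advance and treat the search for a dictionary as a geometric constraint system. We use their formulation over the complex numbers. Throughout, $2\le s<d$, $r=d-1$ and $\mathbb P=\mathbb P^{r}(\mathbb C)$.

**Problem 1 (Pinned Subspace-Incidence).** Let $H=(V,E)$ be an $s$-uniform hypergraph with $n$ vertices and $m$ edges, where edges may be repeated. Given *pins* $X=(x_e)\in\mathbb P^E$, find $D=(v_i)\in\mathbb P^V$ such that each $x_e$ lies in the span $\ell_e(D)$ of $\{v_i:i\in e\}$.

We call such a $D$ a *dictionary*. We always assume that constraints and unknowns balance:
$$(d-s)m=(d-1)n.\tag{1}$$
The rigidity theory of [1] concerns whether the set of dictionaries is finite and nonempty. Our subject is that finite set.

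**Question 1.** How many dictionaries do generic pins have? When are their coordinates expressible in radicals of the coordinates of the pins?

### 1.1 Review: Counting and Solving Geometric Constraint Systems

Rigidity of pinned subspace-incidence systems is studied through sparsity counts in [1, 2]. Small dense subhypergraphs can defeat those counts [2, Example 4]. No rigidity characterization is used below.

For $s=2$, the number of dictionaries is a multidegree of Martin's *picture variety* of the graph [3]. Martin developed a Schubert calculus for graphs in which every edge is a loop or a bridge [4]. Paul, Traves and Wakefield [5] computed characteristic numbers for arrangements of three and four lines, which are dual to plane pictures of $K_3$ and $K_4$. These are the closest earlier computations we know.

For distance constraints in the plane, Capco et al. [6] give a recursion for the number of realizations. Orientations give Bézout upper bounds for distance constraints [7]. Weighted transversals play that role for the projective configuration counts of [8]. Our formula starts from a bound of this kind and determines the correction exactly.

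On the Galois side, Owen and Power [9] showed that planar $3$-connected Laman graphs are not solvable by radicals. Esterov [10] proved that reduced irreducible sparse polynomial systems have symmetric Galois groups. He also showed that the groups of the pieces of a reducible system need not determine its group. His theorem requires independent generic coefficients on the monomials, so it does not apply to the determinantal equations of Problem 1.

## 2 Contributions

**Contribution to dictionary learning.**

- For $s=2$ we count the dictionaries of every multigraph satisfying (1) (Theorem 1). We obtain a closed form for well-connected regular graphs (Corollary 2), and show that counting is #P-hard (Corollary 3).
- For $s=d-1$ we give a randomized polynomial-time test for uniqueness and for solvability by radicals (Corollary 6).

**Contribution to geometric constraint solving.**

- For $s=d-1$ we decompose every minimally rigid system into canonical blocks. We prove that its Galois group is the largest group compatible with this decomposition (Theorem 4).
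- This determines which systems can be solved rationally, by square roots, or by radicals (Corollary 5).

Both theorems apply to point-line systems in the plane, where $d=3$ and $s=2$. We do not treat the range $2<s<d-1$.

## 3 Main Results: the Number of Dictionaries and their Galois Group

### 3.1 Algebraic Representation and Genericity

*Generic* means outside a proper algebraic subset. Let $U\subseteq\mathbb P^V$ be any dense open set on which the points of each edge are independent. The incident pairs $(D,X)$ with $D\in U$ form a smooth irreducible variety of dimension
$$rn+(s-1)m=rm=\dim\mathbb P^E.$$
The incident pairs with $D\notin U$ have smaller dimension.

Generic pins therefore have a constant finite number $N(H)$ of dictionaries, and **all of them lie in $U$**. We call $H$ *minimally rigid* if $N(H)>0$. By generic smoothness, this is equivalent to invertibility of the rigidity matrix at a generic incident pair.

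The *Galois group* of $H$ is that of the field generated by the coordinates of all dictionaries over the function field $\mathbb C(X)$. It equals the monodromy group obtained by moving the pins along loops [11].

### 3.2 Statement of Results: Counting

Let $s=2$, and place $d-2$ identical tokens on each edge. For $F\subseteq E$, an *$F$-splitting* divides the tokens of each edge outside $F$ between its two ends, subject to one condition. Every component of $(V,F)$, including each isolated vertex, must hold $d-1$ times as many tokens as it has vertices. Here the tokens on its own $F$-edges are counted too.

Let $O_F(H)$ be the number of $F$-splittings, and put $O(H)=O_\emptyset(H)$. For $d=3$, the number $O(H)$ counts orientations with all out-degrees equal to $2$.

Write $\operatorname{rk}F$ for the size of a spanning forest of $F$, and set
$$a=1+q+\dots+q^{d-2},\qquad b=1+q+\dots+q^{d-1}.$$

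**Definition 1.** Define $\mu_F\in\mathbb Z[q]$ for all edge sets $F$ as follows. Put $\mu_\emptyset=1$, and let $\mu$ be multiplicative over connected components. For a nonempty connected edge set $A$, let $\mu_A$ be the unique polynomial for which
$$R_A:=\sum_{F\subseteq A}a^{|A\setminus F|}\,b^{\operatorname{rk}F}\mu_F
\quad\text{has degree less than }(d-1)\operatorname{rk}A.\tag{2}$$

Thus $-\mu_A$ is the quotient when the sum over $F\subsetneq A$ is divided by the monic polynomial $b^{\operatorname{rk}A}$. Defining polynomials by such a degree condition is familiar from Kazhdan–Lusztig–Stanley theory [12].

**Theorem 1 (Main Theorem).** *Let $s=2$ and $d\ge3$. Every loopless multigraph $H$ satisfying (1) has*
$$N(H)=\sum_{F\subseteq E}\mu_F(1)\,O_F(H).$$

For well-connected regular graphs, the entire correction depends only on the size of the graph.

**Corollary 2 (Closed form).** *Let $s=2$, and let $(d,k)$ be $(3,4)$ or $(4,3)$. Let $H$ be a simple $k$-regular graph in which more than $k$ edges leave every vertex set $S$ with $2\le|S|\le n-2$. Then*
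$$N(H)=O(H)+m-\binom{m-n+d}{d-1}.$$

Here $O(H)$ counts Eulerian orientations when $d=3$. When $d=4$ it counts flows with values in $\{-1,0,1\}$.

| $H$ | $K_5$ | octahedron | $K_{4,4}$ | $K_4$ | $K_{3,3}$ | cube | Petersen |
|---|---|---|---|---|---|---|---|
| $d$ | 3 | 3 | 3 | 4 | 4 | 4 | 4 |
| $O(H)$ | 24 | 38 | 90 | 15 | 31 | 69 | 139 |
| $N(H)$ | 6 | 14 | 51 | 1 | 5 | 25 | 70 |

Whenever $N(H)$ is odd, generic real pins have a real dictionary.

**Corollary 3 (Hardness).** *Computing $N(H)$ is #P-hard, already for $d=3$ and $s=2$.*

### 3.3 Statement of Results: Solving

Now let $s=d-1$, so that edges span hyperplanes, and let $H$ be minimally rigid. For generic $D$, let $\rho_i(F)$ be the rank of the linear forms defining the hyperplanes $\ell_e(D)$ with $i\in e\in F$. Put $\rho(F)=\sum_i\rho_i(F)$, and call $F$ *tight* if $\rho(F)=|F|$.

Lemma 3 shows that each edge $e$ lies in a smallest tight set $T(e)$. A *block* $B$ is a class of edges with the same $T(e)$, and we denote that common set by $T_B$.

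For generic pins, let $\mathcal S_F$ be the set of tuples $(\ell_e(D))_{e\in F}$ as $D$ runs over the dictionaries. The *degree* of a block is
$$N_B=|\mathcal S_{T_B}|\,/\,|\mathcal S_{T_B\setminus B}|.$$

**Theorem 4 (Galois group).** *Let $s=d-1$ and let $H$ be minimally rigid. Its Galois group consists of all permutations $\pi$ of the dictionaries such that*
$$\ell_e(D)=\ell_e(D')\iff\ell_e(\pi D)=\ell_e(\pi D')\qquad\text{for all }e,D,D'.$$
*The group has a normal series with one factor for each block $B$. That factor is the direct product of $|\mathcal S_{T_B\setminus B}|$ copies of the symmetric group $\mathfrak S_{N_B}$. Moreover, $N(H)=\prod_BN_B$.*

**Corollary 5 (Solvability).** *In Theorem 4, the dictionaries are*

- *rational functions of the pins if and only if every $N_B=1$;*
- *expressible by square roots if and only if every $N_B\le2$;*
- *expressible by radicals if and only if every $N_B\le4$.*

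*For $d=3$, the graph $K_5$ has Galois group $\mathfrak S_6$, and no graph of Corollary 2 with $n\ge11$ is solvable by radicals.*

**Corollary 6 (Algorithm).** *Given $H$ as in Theorem 4 and an integer $k\ge 1$, one can decide whether every $N_B\le k$ in randomized time polynomial in $m$, $d$ and $k$.*

## 4 Proof of Results

The proof of Theorem 1 has three steps.

- We express $N(H)$ as an intersection number on a blow-up of $\mathbb P^V$.
- We expand this number according to the set of edges whose ends collide.
- We compute each term by blowing up the collision locus. The degree condition (2) is what allows the induction to close.

Blowing up diagonals goes back to Fulton and MacPherson [13]. We use standard intersection theory [14].

### 4.1 An Intersection Number

Let $s=2$ and $P=\mathbb P^V$. Let $h_i$ be the hyperplane class of the $i$th factor. Order the ends of each edge $e=ij$, and consider the rank $r$ bundle
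$$\mathcal T_e=\operatorname{Hom}\bigl(\mathcal O(-h_j),\ \mathbb C^d/\mathcal O(-h_i)\bigr).$$
Its tautological section has zero scheme $\Delta_e=\{v_i=v_j\}$. Put
$$a_e(y)=\sum_{t=0}^{r-1}h_i^t(h_j+y)^{r-1-t},\qquad
b_e(y)=\sum_{t=0}^{r}h_i^t(h_j+y)^{r-t}.$$
Then $b_e(y)$ is the top Chern class of $\mathcal T_e$ twisted by a line bundle of class $y$.

A *model* is a smooth projective variety with a birational morphism to $P$. We omit pullbacks from the notation. On a model $\widetilde P$ where every $\Delta_e$ pulls back to a Cartier divisor $\widetilde\Delta_e$, define
$$\sigma_e=a_e(-\widetilde\Delta_e).$$

Every model $W$ is dominated by such a $\widetilde P$. For a polynomial $\gamma$ in the $\sigma_e$ with coefficients in the Chow ring of $W$, write $\langle\gamma\rangle_W$ for its pushforward to $W$. By the projection formula, this does not depend on $\widetilde P$.

**Lemma 1.** $N(H)=\int_{\widetilde P}\prod_{e\in E}\sigma_e$.

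*Proof.* Dividing the tautological section by the equation of $\widetilde\Delta_e$ embeds $\mathcal O(-h_j+\widetilde\Delta_e)$ as a subbundle of $\mathbb C^d/\mathcal O(-h_i)$. Hence $\ell_e$ extends to a morphism from $\widetilde P$ to the Grassmannian of lines. The universal quotient bundle pulls back to a bundle of rank $r-1$ with total Chern class
$$(1-h_i)^{-1}(1-h_j+\widetilde\Delta_e)^{-1}.$$
Its top Chern class is $\sigma_e$. So $\sigma_e$ is the pullback of the class of lines through a point.

Apply Kleiman's transversality theorem to the product of the Grassmannians. For generic pins, the conditions $x_e\in\ell_e$ cut out a reduced finite scheme that avoids any prescribed proper closed subset of $\widetilde P$. By Section 3.1, its points are the dictionaries. ∎

### 4.2 The Contribution of a Collapsed Subgraph

Put $\varepsilon(F)=(r-1)|F|-r\operatorname{rk}F$. Induction on (2) gives $\deg\mu_F\le\varepsilon(F)$, because every term with $F\subsetneq A$ then has degree at most $(r-1)|A|$. In particular, $\mu_F=0$ if some component $C$ of $F$ has $\varepsilon(C)<0$.

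We may therefore define polynomials
$$M_F(y)=\prod_{C}h_C^{\varepsilon(C)}\mu_C(1+y/h_C),\qquad b_F(y)=\prod_{e\in F_0}b_e(y).$$
Here $C$ runs over the components of the edge set $F$, the class $h_C$ is $h_i$ for a chosen vertex $i$ of $C$, and $F_0$ is a chosen spanning forest of $F$.

**Definition 2.** A model $W$ with an effective divisor $\Xi$ is *admissible* for $A\subseteq E$ if the following hold.

1. For each $e\in A$, the tautological section of $\mathcal T_e$ is divisible on $W$ by the equation of $\Xi$. We write $Z_e$ for the zero scheme of the resulting section of $\mathcal T_e(-\Xi)$.
2. For each $F\subseteq A$, the scheme $Z_F=\bigcap_{e\in F}Z_e$ is empty or smooth of pure codimension $r\operatorname{rk}F$.

The pair $(P,0)$ is admissible for every $A$. For an admissible pair, put $z=-[\Xi]$.

On $P$, the diagonals of $F$ and those of $F_0$ generate the same ideal. Cancelling the equation of $\Xi$ gives $Z_F=Z_{F_0}$. Thus $Z_F$ is cut out by a regular section of $\bigoplus_{e\in F_0}\mathcal T_e(-\Xi)$. This bundle restricts to the normal bundle of $Z_F$, and
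$$[Z_F]=b_F(z).\tag{3}$$
Also, $h_i$ and $h_j$ have the same restriction to $Z_F$ whenever $F$ connects $i$ to $j$.

We need two facts about the blow-up $W'\to W$ along $Z_A$, for $A\neq\emptyset$. Let $\mathcal E$ be its exceptional divisor, and put $\Xi'=\Xi+\mathcal E$ and $z'=z-[\mathcal E]$.

First, **$(W',\Xi')$ is admissible for $A$, and $Z'_A=\emptyset$.** Indeed, for $\emptyset\ne F\subseteq A$, the smooth varieties $Z_A\subseteq Z_F$ are locally nested coordinate subspaces. The ideal of $Z_F$ therefore pulls back to the ideal of $\mathcal E$ times the ideal of the strict transform. So $Z'_F$ is that strict transform, which is smooth of the same codimension or empty.

Second, let $\Psi(y)$ be a polynomial with coefficients in the Chow ring of $Z_A$. Then
$$(\mathcal E\to Z_A)_*\Psi(z')=[y^{-1}]\,\frac{\Psi(y)}{b_A(y)},\tag{4}$$
where the fraction is expanded in decreasing powers of $y$.

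To prove (4), let $c=r\operatorname{rk}A$. The divisor $\mathcal E$ is the bundle of lines in the normal bundle of $Z_A$, and $z'-z$ restricts to $c_1(\mathcal O(1))$. The projective bundle relation is $b_A(z')=0$, which is monic of degree $c$. Pushforward sends $(z')^{c-1}$ to $1$ and lower powers to $0$. So both sides of (4) equal the coefficient of $y^{c-1}$ in the remainder of $\Psi$ modulo $b_A$.

**Lemma 2.** *If $(W,\Xi)$ is admissible for $A$, then*
$$\Bigl\langle\prod_{e\in A}\bigl(\sigma_e-a_e(z)\bigr)\Bigr\rangle_W=M_A(z)\,[Z_A].$$

*Proof.* Suppose first that $Z_A=\emptyset$. The factor $\sigma_e-a_e(z)$ is divisible by the class of $\widetilde\Delta_e-\Xi$, and this divisor is the preimage of $Z_e$. These divisors have empty intersection, so both sides vanish.

In general we induct on $|A|$. The case $A=\emptyset$ is trivial. Otherwise, blow up $Z_A$ and write
$$\sigma_e-a_e(z)=\bigl(\sigma_e-a_e(z')\bigr)+\bigl(a_e(z')-a_e(z)\bigr).$$
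Expand the product according to the set $F$ of edges that take the first summand, and push forward to $W'$.

The term $F=A$ vanishes because $Z'_A=\emptyset$. By induction and (3), the other terms add up to $\Phi(z')$, where
$$\Phi(y)=\sum_{F\subsetneq A}M_F(y)\,b_F(y)\prod_{e\in A\setminus F}\bigl(a_e(y)-a_e(z)\bigr).$$
Each term is divisible by $y-z$, so $\Phi(y)=(y-z)\Psi(y)$ for a polynomial $\Psi$. Hence $\Phi(z')=-[\mathcal E]\,\Psi(z')$. By (4), it remains to prove that
$$[y^{-1}]\,\frac{\Psi(y)}{b_A(y)}=-M_A(z)\qquad\text{on }Z_A.\tag{5}$$

On $Z_A$ we may identify the $h_i$ within each component of $A$. Adding the term $F=A$ to $\Phi$ and expanding gives
$$\Phi(y)+M_A(y)b_A(y)=\sum_{S\subseteq A}\widehat R_S(y)\prod_{e\in A\setminus S}\bigl(-a_e(z)\bigr),\tag{6}$$
where
$$\widehat R_S(y)=\sum_{F\subseteq S}M_F(y)b_F(y)\prod_{e\in S\setminus F}a_e(y)
=\prod_{C}h_C^{(r-1)|C|}R_C(1+y/h_C).$$
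The last product runs over the components of $S$. The second equality holds because, with $q=1+y/h_C$, we have $a_e(y)=h_C^{r-1}a(q)$ and $b_e(y)=h_C^rb(q)$ for $e\in C$.

By (2), $\widehat R_S$ has degree less than $r\operatorname{rk}S$ in $y$ when $S\ne\emptyset$. Also $\widehat R_\emptyset=1$. So the right side of (6) has smaller degree than $b_A$. Dividing (6) by $(y-z)b_A(y)$ gives
$$\frac{\Psi(y)}{b_A(y)}=-\frac{M_A(y)}{y-z}+(\text{terms of degree at most }-2\text{ in }y).$$
The coefficient of $y^{-1}$ in $M_A(y)/(y-z)$ is $M_A(z)$. This proves (5). ∎

### 4.3 Proof of the Main Theorem and its Corollaries

*Proof of Theorem 1.* Write $\sigma_e=(\sigma_e-a_e(0))+a_e(0)$ in Lemma 1. Expanding, and applying Lemma 2 to $(P,0)$, gives
$$N(H)=\sum_{F\subseteq E}\int_{Z_F}M_F(0)\prod_{e\notin F}a_e(0).$$
Terms with some $\varepsilon(C)<0$ vanish, as do the corresponding $\mu_F$. For the other terms, $M_F(0)=\mu_F(1)\prod_Ch_C^{\varepsilon(C)}$.

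The variety $Z_F$ is a product of copies of $\mathbb P$, one for each component of $(V,F)$. Choosing a monomial of $a_e(0)$ amounts to dividing the $r-1$ tokens of $e$ between its ends.

A choice of monomials contributes exactly when each component has total exponent $r$. For a component with $p$ vertices and edge set $C$, possibly empty, the number of tokens received must then be
$$r-\varepsilon(C)=rp-(r-1)|C|.$$
This is the condition defining an $F$-splitting. ∎

**Example 1.** Take $K_4$ with $d=4$, the running example of [1]. The nonempty edge sets with $\mu_F\ne0$ are the four triangles, the six copies of $K_4$ minus an edge, and $K_4$ itself. Their polynomials are $-1$, $q$ and $-3q^3-q^2$. Their splitting numbers are $7$, $3$ and $1$. Hence
$$N(K_4)=15-4\cdot7+6\cdot3-4=1.$$

**Example 2.** Take $K_4$ minus an edge with $d=6$. It satisfies the sparsity counts of [1]. The empty set, the two triangles, the $4$-cycle and the whole graph contribute
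$$14-24-10+20=0.$$
This is correct, since five generic pins cannot lie in the span of four vectors.

*Proof of Corollary 2.* The hypotheses imply that $H$ is connected and that $k(r-1)=2r$. Let $W$ be the blow-up of $P$ along the locus where all points coincide, and let $\Xi$ be its exceptional divisor. By Section 4.2, this pair is admissible for $E$, and $Z_F=\emptyset$ whenever $F$ connects all of $V$. Lemmas 1 and 2 give
$$N(H)=\sum_{F\subseteq E}\int_{Z_F}M_F(z)\prod_{e\notin F}a_e(z).$$

Suppose a component $C$ of $F$ has vertex set $S$, and $\partial S$ edges of $H$ leave $S$. Then
$$\varepsilon(C)\le(r-1)\frac{k|S|-\partial S}{2}-r(|S|-1)=r\Bigl(1-\frac{\partial S}{k}\Bigr).$$
So a nonempty $F$ can contribute only if it is connected and consists of all the edges of $H-i$, for some vertex $i$.

For such an $F$, the variety $Z_F$ is the blow-up of $\mathbb P\times\mathbb P$ along the diagonal, and $\Xi$ restricts to its exceptional divisor. As in Lemma 1, the $k$ remaining factors $a_e(z)$ are pulled back by a single map to the Grassmannian of lines. Their product has degree $2r$, while the Grassmannian has dimension $2r-2$. This term therefore vanishes too.

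Only $F=\emptyset$ remains. Write $\prod_ea_e(y)=\prod_ea_e(0)+y\Psi(y)$ and apply (4). We obtain
$$N(H)=O(H)-Q(1),$$
where $Q$ is the quotient of $a^m$ by $b^{n-1}$.

With $w=1/q$, we have
$$\frac{a^m}{b^{n-1}}=q^r(1-w^r)^m(1-w^{r+1})^{1-n}(1-w)^{n-1-m}.$$
Summing the first $r+1$ coefficients gives
$$Q(1)=[w^r]\,(1-mw^r)(1-w)^{n-2-m}=\binom{m-n+d}{d-1}-m.\qquad∎$$

*Proof of Corollary 3.* Counting Eulerian orientations of $4$-regular multigraphs is #P-hard [15]. Suppressing the vertices that carry loops changes the count by a known power of $2$. So let $G$ be a loopless $4$-regular multigraph on $p$ vertices.

Subdivide each edge $f$ of $G$ by a vertex $u_f$, and join $u_f$ to a new vertex $w_f$. Join the $w_f$ in a cycle with every edge doubled. The resulting graph $H$ has $5p$ vertices and $10p$ edges.

The two pins of a doubled edge determine its line. The $w_f$ are therefore uniquely determined, and each $u_f$ is confined to a generic line $\lambda_f$. There remain $4p$ collinearity equations on the variety $(\mathbb P^2)^p\times\prod_f\lambda_f$, which has dimension $4p$.

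Consider the locus where the edges with coinciding ends, among these $4p$ edges, form a given set $F\ne\emptyset$. No three of the $\lambda_f$ are concurrent. So if the locus is nonempty, each component $C$ of $F$ contains at most two of the $u_f$. Such a component is a tree or a $4$-cycle, and hence $|C|<2\operatorname{rk}C$.

This locus has dimension $4p-2\operatorname{rk}F$, which is less than $4p-|F|$. On it, the other $4p-|F|$ equations are generic members of linear systems without base points. They therefore have no common zero there.

By Bertini's theorem, the remaining solutions are reduced, finite in number, and satisfy $u_f\ne w_f$. So $N(H)$ equals the Bézout number. Writing $g_f$ for the point class of $\lambda_f$, this number is
$$\int\prod_{f=ij}(h_i+g_f)(h_j+g_f)=\int_{(\mathbb P^2)^p}\prod_{f=ij}(h_i+h_j).$$
It counts the Eulerian orientations of $G$. ∎

### 4.4 Required Properties of Tight Sets

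From now on, $s=d-1$ and $N(H)>0$. Thus $m=rn$. Let $U\subseteq\mathbb P^V$ be the open set where every edge spans a hyperplane and every rank $\rho_i(F)$ takes its generic value.

Write $\ell_F(D)=(\ell_e(D))_{e\in F}$. Prescribing $\ell_F(D)$ confines each $v_i$ to a linear space of codimension $\rho_i(F)$, and imposes nothing else on $D\in U$. Hence
$$\text{the nonempty fibres of }\ell_F\text{ on }U\text{ are smooth and irreducible of dimension }m-\rho(F).\tag{7}$$

**Lemma 3.** *For generic pins, the following hold.*

1. *Every $F$ has $\rho(F)\ge|F|$. The set $E$ is tight, and tight sets are closed under union and intersection.*
2. *If $F$ is tight, then $\mathcal S_F$ consists of all $\eta\in\ell_F(U)$ with $x_e\in\eta_e$ for every $e\in F$. Monodromy acts transitively on it. The set $\mathcal S_E$ is in bijection with the dictionaries.*
3. *For any two dictionaries, the set $\{e:\ell_e(D)=\ell_e(D')\}$ is tight.*
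4. *A tight set $F$ is a union of blocks. If $T_B$ is maximal among those of the blocks in $F$, then $F\setminus B$ is tight.*

*Proof.* (1) By (7), the image $\ell_F(U)$ has dimension $\rho(F)$. The incidence set
$$I_F=\{(\eta,X):\eta\in\ell_F(U),\ x_e\in\eta_e\text{ for }e\in F\}$$
is irreducible of dimension $rm+\rho(F)-|F|$. It dominates $\mathbb P^E$ because $N(H)>0$. This gives the inequality.

The set $E$ is tight because $\rho_i\le r$ for each $i$. Closure under union and intersection follows from the inequality and the submodularity of $\rho$.

(2) For tight $F$, the generic fibre of $I_F\to\mathbb P^E$ is finite. Monodromy is transitive on it because $I_F$ is irreducible. The nonempty invariant subset $\mathcal S_F$ is therefore the whole fibre. By (7), $\ell_E$ is injective on $U$.

(3) Consider triples $(D,D',X)$ in which $D,D'\in U$ are dictionaries for $X$ whose hyperplanes agree exactly on $F$. By (7), these triples have dimension at most
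$$2m-\rho(F)+(r-1)|F|+(r-2)(m-|F|)=rm+|F|-\rho(F).$$
They can dominate $\mathbb P^E$ only if $F$ is tight.

(4) If $f\in F$, then $F$ contains $T(f)$, and hence the block of $f$. If $f\in F\setminus B$, then $T(f)$ misses $B$. Otherwise $T(f)$ would contain $T_B$, and maximality would force $f\in B$. So $F\setminus B$ is a union of tight sets. ∎

By transitivity, the restriction maps between the sets $\mathcal S_F$ for nested tight sets have fibres of constant size. In particular, each $N_B$ is an integer.

### 4.5 Proof of the Galois Theorem

The main step is to move a single pin. Reduction to a curve is also used by Esterov [10]. The proof of irreducibility by counting pairs follows Jouanolou [16].

We use the *uniform position theorem*: the monodromy group of a generic hyperplane section of a reduced irreducible complex projective curve is the full symmetric group [17, Chapter III].

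**Lemma 4.** *Let $e$ lie in the block $B$, and put $T=T_B$ and $T^-=T\setminus B$. Fix generic pins on $E\setminus\{e\}$. Loops of $x_e$ realize every permutation of $\mathcal S_T$ that preserves each fibre of $\mathcal S_T\to\mathcal S_{T^-}$.*

*Proof.* The set $T^-$ is tight by Lemma 3(4). Fix $\eta\in\mathcal S_{T^-}$, and let $U_\eta$ be the fibre of $\ell_{T^-}$ over $\eta$. It has dimension $u=m-|T^-|$. Put $B'=B\setminus\{e\}$ and $j=|B'|$, and define
$$C_\eta=\{D\in U_\eta:x_f\in\ell_f(D)\text{ for all }f\in B'\}.$$
This set is nonempty, because $\eta$ comes from a dictionary. By Bertini's theorem, it is smooth of pure dimension $u-j$.

*The set $C_\eta$ is irreducible.* Let the pins $X'$ on $B'$ vary, and consider triples $(D,D',X')$ with $D,D'\in C_\eta$. Stratify them by the set $S\subseteq B'$ on which the hyperplanes of $D$ and $D'$ agree. By (7), the stratum of $S$ has dimension at most
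$$2u+(r-2)j-\bigl(\rho(T^-\cup S)-|T^-\cup S|\bigr).$$

If $S\ne\emptyset$, then $T^-\cup S$ meets $B$ but omits $e$, so it is not tight. Over generic $X'$, this stratum therefore has dimension less than $2(u-j)$. Hence the stratum $S=\emptyset$ is dense in $C_\eta\times C_\eta$.

The total space of that stratum is irreducible, since it is a $(\mathbb P^{r-2})^j$-bundle over an open subset of $U_\eta\times U_\eta$. So monodromy in $X'$ is transitive on ordered pairs of components of $C_\eta$. Monodromy also preserves the property that the two components are equal. There is therefore only one component.

*The curves.* Let $\Gamma_\eta$ be the closure of $\ell_e(C_\eta)$ in the dual projective space. It is irreducible and does not depend on $x_e$. A generic pin $x_e$ defines a generic hyperplane of the dual space.

By Lemma 3(2), this hyperplane meets $\ell_e(C_\eta)$ exactly in the points $\zeta_e$, where $\zeta\in\mathcal S_T$ lies over $\eta$. This set is finite and nonempty, so $\Gamma_\eta$ is a curve.

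By Lemma 3(3), two dictionaries that agree at $e$ agree on all of $T$. So $\zeta\mapsto\zeta_e$ is injective on $\mathcal S_T$. The curves $\Gamma_\eta$ are therefore distinct, each has degree $N_B$, and $\mathcal S_T$ is a generic hyperplane section of their union.

*The monodromy.* There is nothing to prove if $N_B=1$. Otherwise, by biduality, the dual varieties of the $\Gamma_\eta$ are distinct hypersurfaces, and none is a hyperplane. A generic tangent hyperplane of $\Gamma_\eta$ thus has one simple tangency, and is transverse to the union everywhere else.

A small loop around such a hyperplane transposes two points of the section of $\Gamma_\eta$ and fixes all other points. By uniform position, the conjugates of this transposition include every transposition within that section. This holds for each $\eta$, so we obtain the full product of symmetric groups. ∎

*Proof of Theorem 4.* For tight $F$, let $G_F$ be the monodromy group on $\mathcal S_F$. Let $\operatorname{Aut}_F$ be the group of permutations of $\mathcal S_F$ that preserve each relation $\eta_f=\eta'_f$, for $f\in F$. These relations are algebraic, so $G_F\subseteq\operatorname{Aut}_F$. We prove equality by induction on $|F|$, starting from $F=\emptyset$.

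Choose $B$ as in Lemma 3(4), choose $e\in B$, and put $F'=F\setminus B$. With $T$ and $T^-$ as in Lemma 4, we have $F=F'\cup T$ and $T^-=F'\cap T$.

By induction, the restriction map $\operatorname{Aut}_F\to\operatorname{Aut}_{F'}$ sends $G_F$ onto $\operatorname{Aut}_{F'}$. An element of its kernel is determined by its action on $\mathcal S_T$, and this action preserves each fibre over $\mathcal S_{T^-}$.

By Lemma 4, loops of $x_e$ realize every such action. By Lemma 3(2), they fix $\mathcal S_{F'}$ pointwise. So the kernel lies in $G_F$ and is isomorphic to $(\mathfrak S_{N_B})^{|\mathcal S_{T^-}|}$. Hence $G_F=\operatorname{Aut}_F$.

Finally, a fibre of $\mathcal S_F\to\mathcal S_{F'}$ injects into a fibre of $\mathcal S_T\to\mathcal S_{T^-}$. Its image is nonempty and invariant under the kernel, so it is the whole fibre. Thus $|\mathcal S_F|=N_B|\mathcal S_{F'}|$. Taking $F=E$ completes the proof. ∎

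*Proof of Corollary 5.* The three properties say that the Galois group is trivial, a $2$-group, or solvable, respectively. The criteria follow from the normal series in Theorem 4.

Now let $d=3$, and let $H$ be a connected simple $4$-regular graph. Then
$$\rho_i(F)=\min(2,\deg_F i)\ge\tfrac12\deg_F i,$$
with equality only when $\deg_F i$ is $0$ or $4$. The only tight sets are therefore $\emptyset$ and $E$. So the group is $\mathfrak S_{N(H)}$ whenever $N(H)>0$.

Corollary 2 gives $N(K_5)=6$. Schrijver [18] proved that a $4$-regular graph has at least $(3/2)^n$ Eulerian orientations. So the graphs of Corollary 2 with $n\ge11$ satisfy
$$N(H)\ge(3/2)^n-(n^2+n+6)/2>4.\qquad∎$$

## 5 Algorithm for Testing Solvability

We now prove Corollary 6. The degree of the block containing $e$ is the degree of the curve $\Gamma_\eta$. We test whether this degree is at most $k$ from a short Taylor expansion at one framework. The algorithm never computes the blocks.

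For each edge $e$, perform the following steps.

1. Choose random integer vectors $v_i$ with last coordinate $1$, and random integers $\theta_{if}$. Set $x_f=\sum_{i\in f}\theta_{if}v_i$. Let $L_f(D)$ be the linear form $x\mapsto\det((v_i)_{i\in f},x)$.
2. Compute, to order $\binom{k+2}{2}$, the power series $D(t)$ with $D(0)=D$ that satisfies
$$L_e(D(t))(x_e)=t,\qquad L_f(D(t))(x_f)=0\quad(f\ne e).$$
3. Choose a random integer $3\times d$ matrix $\Pi$. Let $\omega(t)$ be the Wronskian of the monomials of degree $k$ in the three coordinates of $\Pi L_e(D(t))$. Accept $e$ if $\omega(0)=0$.

The algorithm answers yes if every edge is accepted.

**Correctness.** Since $N(H)>0$, the Jacobian in Step 2 is generically invertible. The set $\mathcal S_{T^-}$ is finite, so the hyperplanes on $T^-$ are constant along $D(t)$. Thus $\ell_e(D(t))$ is an arc of one curve $\Gamma_\eta$. The arc is nonconstant, because its hyperplane contains $x_e$ only at $t=0$.

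A generic projection to the plane preserves the degree $N_B$ of this irreducible curve. Analytic functions are linearly dependent exactly when their Wronskian vanishes identically. So for generic choices, $\omega(t)\equiv0$ if and only if $N_B\le k$.

It remains to show that the value at $t=0$ suffices. Suppose $\omega(0)$ vanishes identically as a rational function of $(D,\theta,\Pi)$. For small $t_0$, replace $D$ by $D(t_0)$, and replace $x_e$ by a nearby point of $\ell_e(D(t_0))$.

This is another input with invertible Jacobian, and its arc is a reparametrization of $D(t)$. Reparametrization multiplies a Wronskian by a nonzero factor. Hence $\omega(t_0)=0$ for all small $t_0$, and $\omega(t)\equiv0$.

**Complexity.** Each Taylor coefficient is obtained by solving a linear system with the same Jacobian. Inductively, the $j$th coefficient has the $(2j-1)$st power of the Jacobian determinant as a denominator. Its degree and bit length are polynomial in $j$, $m$, $d$ and the bit length of the random choices.

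So $\omega(0)$ is a rational function of polynomial degree that can be evaluated in polynomial time. By the Schwartz–Zippel lemma, random integers of polynomial bit length detect whether it is identically zero, with high probability. ∎

## 6 Conclusion

For sparsity $2$, the number of fitted dictionaries is a count of token splittings, corrected by the polynomials $\mu_F$ of the dense subgraphs. For sparsity $d-1$, the only constraint on the Galois group is that dictionaries sharing a hyperplane must continue to share it. Once such a system has been decomposed into blocks, each block has a full symmetric group and admits no further algebraic decomposition.

We leave open the count for $s\ge3$, the Galois group for $s<d-1$, and the largest possible number of real dictionaries.
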